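\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Sharp Sampling Theorem for Band-limited Rigid Body Rotations using Multi-rate Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The critical bandwidth for stable recovery of a rigid body rotation from multi-rate measurements is determined. The angular velocity has bandwidth $\sigma$ and magnitude at most $M$. Two or more non-collinear inertial directions are measured every $T$ seconds, and a rate gyro is read $n$ times per period. If the readings are equally spaced and synchronized with the direction sensors, stable recovery is possible exactly when $\sigma T<n\pi$ for even $n\ge2$, and exactly when $\sigma T<n\pi+\max(\pi-MT,0)$ for odd $n\ge3$. If $MT<\pi$, retiming the $n$ readings gives the threshold $\sigma T<(n+1)\pi$, which no $T$-periodic schedule exceeds. The case $n=0$ is a Nyquist--Shannon theorem for motions in $SO(3)$. The kinematics are neither linearized nor discretized. Below the threshold, a moving-horizon estimator converges exponentially in the absence of noise, with no initial guess. Under bounded noise, the error of its delayed output is proportional to the noise, up to a term exponentially small in the delay. Above the threshold, two different motions produce identical measurements for all time.
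\end{abstract}

\section{Introduction}\label{sec:1}
Spacecraft, aerial vehicles and robots commonly estimate their attitude by combining a fast rate gyro with slower measurements of known inertial directions. Both sensors are sampled, while the body moves continuously. This raises a question that precedes the design of any filter: which motions do the samples determine? Rotations do not commute, so the attitude is in general not band-limited even when the angular velocity is, and the classical sampling theorem does not answer the question.

Attitude determination at a single instant goes back to Wahba \cite{wahba}. Observers for intermittent and multi-rate direction measurements are given in \cite{khosravian,berkane}, and Wang and Tayebi \cite{wang} obtain global asymptotic stability with asynchronous directions. These designs take the angular velocity to be known in continuous time. Bhatt, Sukumar and Sanyal \cite{bhatt} treat both sensors as sampled, with gyro period $h$ and direction period $nh$, and a variational version appears in \cite{bhatt2}. Their measurement model is our starting point. The analysis in \cite{bhatt} assumes that the true attitude obeys a trapezoidal discretization of the kinematics. This sets aside the motion between samples. For example, the trapezoidal rule scales every increment of a fixed-axis oscillation of frequency $\sigma$ by $(\sigma h/2)\cot(\sigma h/2)$. Coning corrections \cite{bortz} reduce integration errors, but they do not decide when the samples are ambiguous.

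For small rotations about a fixed axis the problem is linear, and it falls under the sampling expansions of Shannon \cite{shannon}, Yen \cite{yen} and Papoulis \cite{papoulis}. Large rotations about a fixed axis lead to sampling modulo $2\pi$, which is studied in \cite{bhandari}. Romanov and Ordentlich \cite{romanov} recover finite-energy signals from such samples at every rate above the Nyquist rate. This is the closest nonlinear result known to us, and it is commutative. Sampling theorems on the rotation group such as \cite{mcewen} concern functions whose \emph{argument} is a rotation, which is a different problem.

We are not aware of an exact sampling condition for three-axis motion when the gyro alone is too slow. Here we obtain one for angular velocities of bandwidth $\sigma$ and magnitude at most $M$, with at least two non-collinear directions measured together every $T$ seconds. Without a gyro, the motion is stably determined if and only if $\sigma T<\pi$ and $MT<\pi$. These are the conditions for a fixed axis, so non-commutativity costs nothing. In the model of \cite{bhatt}, where $T=nh$, the answer depends on the parity of $n$. For even $n$, the direction sensors add no bandwidth to the gyro's Nyquist frequency $\pi/h$. For odd $n\ge3$, they add exactly $\max(\pi/T-M,0)$, and the loss of $M$ is caused by non-commutativity. When $MT<\pi$, both losses can be removed by retiming the gyro.

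The main idea is to treat all sampling periods at once as a single curve on a sphere in Hilbert space. The speed of this curve is at most $M$ plus the bandwidth left unresolved by the gyro, and a slow spherical curve cannot have zero weighted mean. Testing such a curve against its midpoint is in the spirit of Horn's proof of Fenchel's theorem \cite{horn}. The passage from square-integrable to bounded signals by a band-limited window follows Beurling \cite{beurling}.

Section~\ref{sec:2} sets up the measurements and the class of motions. Section~\ref{sec:3} determines the critical bandwidth and constructs the estimator. Section~\ref{sec:4} evaluates the thresholds for typical sensor rates, and Section~\ref{sec:5} lists the questions that remain.

\section{Multi-rate measurements of band-limited motions}\label{sec:2}

The attitude $R(t)\in SO(3)$ and the body angular velocity $\Omega(t)\in\R^3$ satisfy $\dot R=R\Omega^\times$, where $v^\times x=v\times x$. We write $d(R_1,R_2)\in[0,\pi]$ for the rotation angle of $R_1R_2^T$. This is a bi-invariant metric.

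\subsection{Attitude increments from vector measurements}

Directions are measured at the instants $t_k=(k-\frac12)T$, $k\in\Z$. The period $I_k=[t_k,t_{k+1}]$ then has midpoint $kT$. At $t_k$, known unit vectors $e_j$ are observed as $u_j^m$, with $|u_j^m-R(t_k)^Te_j|\le\eps_u$. The vectors and their number may change with $k$. Let $R_k^m\in SO(3)$ minimize Wahba's cost $\sum_j a_j|e_j-R_k^mu_j^m|^2$, where $a_j>0$ and $\sum_j a_j=1$. We assume uniform non-collinearity: $\sum_j a_j(I-e_je_j^T)\succeq aI$ with $a>0$ independent of $k$.

The minimal cost is at most $\eps_u^2$. By the triangle inequality, $Q=R_k^mR(t_k)^T$ satisfies $\sum_j a_j|e_j-Qe_j|^2\le4\eps_u^2$. The left side is at least $4a\sin^2(d(Q,I)/2)$. Hence
\begin{equation}
d(R_k^m,R(t_k))\le\pi\eps_u/\sqrt a .
\end{equation}
We may therefore regard $R_k^m$ as the measurement. The measured increment over $I_k$ is $F_k^m=(R_k^m)^TR_{k+1}^m$. For a candidate angular velocity $V$, let $F_k(V)=S(t_{k+1})$, where $\dot S=SV^\times$ and $S(t_k)=I$.

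\subsection{Gyro schedules and stable recovery}

The gyro returns values $\Omega^m(\tau)$ for $\tau$ in a $T$-periodic set $\Lambda$ with $n$ points per period. Two schedules are of interest:
\begin{align}
\text{uniform:}\quad&\Lambda=t_0+(T/n)\Z,\\
\text{skipped:}\quad&\Lambda=\tfrac{T}{n+1}\Z\setminus T\Z .
\end{align}
The uniform schedule is that of \cite{bhatt}. The skipped schedule uses a slightly finer grid and omits the reading at the middle of each period. For $n=0$ it is empty, and for $n=1$ it coincides with the uniform schedule.

Let $B_\sigma$ be the space of entire functions of exponential type at most $\sigma$ that are real and bounded on $\R$. These are the bounded signals with spectrum in $[-\sigma,\sigma]$. Put $PW_\sigma=B_\sigma\cap L^2(\R)$. The same symbols are used for vector-valued functions, and $\|\cdot\|$ is the $L^2$ or $\ell^2$ norm. For $\sigma\ge0$ and $M>0$, the admissible angular velocities form the set
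\begin{equation}
\cC=\{V\in B_\sigma:\ V(t)\in\R^3,\ |V(t)|\le M\ \ \forall t\in\R\}.
\end{equation}
It is convex, and by Montel's theorem it is compact for locally uniform convergence. No decay in time is assumed.

For an interval $J$, let $\Delta_J(V_1,V_2)$ be the supremum of the numbers $|V_1(\tau)-V_2(\tau)|$ for $\tau\in\Lambda\cap J$ and $d(F_k(V_1),F_k(V_2))$ for $I_k\subset J$. An empty supremum is zero. We say that $\cC$ is \emph{stably recoverable} if there are $C,c>0$ such that
\begin{equation}\label{eq:stable}
|V_1(t)-V_2(t)|\le C\big(\Delta_{[t-D,t+D]}(V_1,V_2)+e^{-cD}\big)
\end{equation}
for all $V_1,V_2\in\cC$, $t\in\R$ and $D\ge0$. We call $V_1\ne V_2$ \emph{aliases} if $\Delta_\R(V_1,V_2)=0$. Two bodies driven by aliases, with the same attitude at $t_0$, give the same output on every sensor at every sampling instant.

\subsection{Properties of band-limited functions}

The first lemma collects classical facts, which can be found in \cite{boas,shannon}.

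\begin{lemma}\label{lem:facts}
(i) A scalar $f\in B_\sigma$ satisfies $|f(z)|\le e^{\sigma|y|}\|f\|_\infty$ at $z=x+iy$, and for $y\neq0$,
\begin{equation}\label{eq:poisson}
\log|f(z)|\le\sigma|y|+\frac{|y|}{\pi}\int_\R\frac{\log|f(s)|}{|s-z|^2}\,ds .
\end{equation}
(ii) If $f\in PW_\sigma$, then $\|f'\|\le\sigma\|f\|$ and $\|f\|_\infty\le\sqrt{\sigma/\pi}\,\|f\|$. If $\sigma h\le\pi$, then $h\sum_j|f(s+jh)|^2=\|f\|^2$ for every $s$. Every $\ell^2$ sequence on $s+h\Z$ is interpolated by a function in $PW_{\pi/h}$.

(iii) An entire function of exponential type that is square-integrable on one horizontal line is square-integrable on all of them.
\end{lemma}

The second lemma will carry an estimate from the past to the present.

\begin{lemma}\label{lem:extra}
Given $\sigma\ge0$ and $c>0$, there is $\theta\in(0,\frac12)$ with the following property. If $f\in B_\sigma$, $\|f\|_\infty\le1$ and $|f(s)|\le e^{cs}$ on $[-\ell,0]$, then $|f(x)|\le e^{-2\theta\ell/\pi}$ on $[-\theta\ell,\theta\ell]$.
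\end{lemma}
\begin{proof}
Taking components along unit vectors reduces the claim to scalar $f$. Define $\theta$ by $\frac{c}{4\pi}\log\frac1{2\theta}=\sigma+1$. If $|z|\le2\theta\ell$ and $s\in[-\ell,-2\theta\ell]$, then $|s-z|\le2|s|$. The integrand of \eqref{eq:poisson} is nonpositive, and keeping only these $s$ gives
\[
\log|f(z)|\le\sigma|y|-\frac{c|y|}{4\pi}\log\frac1{2\theta}=-|y| .
\]
Now average the subharmonic function $\log|f|$ over the circle of radius $\theta\ell$ about the real point $x$.
\end{proof}

\section{Critical bandwidth and estimation with multi-rate measurements}\label{sec:3}

In all proofs, and in Subsections~\ref{sub:A} and~\ref{sub:B}, time is scaled so that $T=\pi$. This replaces $\sigma$ and $M$ by $\sigma T/\pi$ and $MT/\pi$. Constants $C,c>0$ may change from line to line. They depend on the schedule and on the bandwidth and speed bounds, but never on the signals.

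\subsection{Exact error kinematics}\label{sub:A}

Identify $\R^3$ with the imaginary quaternions, with basis $\qi,\qj,\qk$. An angular velocity $V$ generates a curve of unit quaternions by $\dot q=\frac12qV$. Its increment $P_k(V)=\bar q(t_k)q(t_{k+1})$ represents the rotation $F_k(V)$.

Take $V_1,V_2$ of magnitude at most $M$, with curves $q_1,q_2$, and set
\begin{equation}\label{eq:U}
\delta=V_1-V_2,\qquad U(t)x=q_1(t)\,x\,\bar q_2(t).
\end{equation}
Each $U(t)$ is a linear isometry, and $|\dot Ux|=\frac12|V_1x-xV_2|\le M|x|$. More generally, an \emph{$M$-frame} is a family $U(t)$, $t\in\R$, of linear isometries from one Euclidean space into another that is $M$-Lipschitz in operator norm. For an $M$-frame we write
\[
A_kf=\int_{I_k}U(t)f(t)\,dt,\qquad Af=(A_kf)_{k\in\Z}.
\]
Integrating $\frac{d}{dt}(q_1\bar q_2)=\frac12U\delta$ over $I_k$ gives the exact identity
\begin{equation}\label{eq:exact}
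P_k(V_1)-P_k(V_2)=\tfrac12\,\bar q_1(t_k)\,(A_k\delta)\,q_2(t_{k+1}).
\end{equation}
The same derivative shows that the distance between the two attitudes changes at rate at most $|\delta|$.

Suppose that $M<1$. Each increment is within spherical distance $\pi M/2$ of $1$, so the spherical distance $\vartheta$ between the two increments is at most $\pi M$. The distance between the corresponding rotations is $2\min(\vartheta,\pi-\vartheta)\ge2(1-M)\vartheta$. Since $|A_k\delta|\le2\vartheta$ by \eqref{eq:exact},
\begin{equation}\label{eq:lift}
|A_k\delta|\le\frac{d(F_k(V_1),F_k(V_2))}{1-M}.
\end{equation}
The frame \eqref{eq:U} depends on both unknown motions. We therefore need an inequality that holds uniformly over all $M$-frames.

\subsection{A sampling inequality in a moving frame}\label{sub:B}

Unless stated otherwise, this subsection concerns the following two cases. To each we attach a weight $w$ and a critical speed $L_*$:
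\begin{align*}
\text{skipped, }n\ge0:\quad&w(t)=\frac{\sin(n+1)t}{\sin t},&&L_*=2,\\
\text{uniform, odd }n\ge3:\quad&w(t)=\sin n(t+\tfrac\pi2),&&L_*=1.
\end{align*}
In both cases $w$ is even and $w(t+\pi)=(-1)^nw(t)$. Also, $w$ is a constant multiple of $\prod_{j=1}^n\sin(t-\tau_j)$, where the $\tau_j$ represent $\Lambda$ modulo $\pi$. In the uniform case, direct integration gives
\begin{equation}\label{eq:mult}
\int_0^{\pi/2}w(s)\cos Ls\,ds=\frac{n\cos(L\pi/2)}{n^2-L^2}\qquad(|L|<n).
\end{equation}

\begin{lemma}\label{lem:sphere}
For $0<L<L_*$ there is $\kappa>0$ such that every $L$-Lipschitz curve $X$ from $[-\frac\pi2,\frac\pi2]$ to the unit sphere of a real Hilbert space satisfies
\[
\Big\|\int_{-\pi/2}^{\pi/2}w(s)X(s)\,ds\Big\|\ge\kappa .
\]
\end{lemma}
\begin{proof}
Write $\chi(s)=\langle X(s),X(0)\rangle=\cos\varphi(s)$ with $\varphi\in[0,\pi]$. Spherical distance is at most arc length, so $\varphi$ is $L$-Lipschitz and $\varphi(0)=0$. For almost every $s\in[0,\frac\pi2]$ we get
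\begin{equation}\label{eq:chi}
\chi(s)\ge\cos Ls,\quad|\chi'(s)|\le L\sin\min(Ls,\tfrac\pi2).
\end{equation}
Since $w$ is even, it suffices to bound $Y=\int_0^{\pi/2}w\chi$ below by a positive constant. Put $G(s)=\int_s^{\pi/2}w$. Integration by parts gives
\begin{equation}\label{eq:parts}
Y=G(0)+\int_0^{\pi/2}\chi'G .
\end{equation}

\emph{Uniform schedule.} Although $w$ changes sign, $G(s)=\frac1n(1+\cos n(s+\frac\pi2))$ is nonnegative, because $n$ is odd. As $L<1$, \eqref{eq:chi} gives $\chi'\ge-L\sin Ls$. So \eqref{eq:parts} is smallest for $\chi=\cos Ls$, and $Y$ is at least the positive number \eqref{eq:mult}.

\emph{Skipped schedule, $n\le1$.} For $n=0$ we have $w=1$ and $Y\ge\sin(L\pi/2)/L>0$. For $n=1$ we have $w=2\cos s\ge0$ and $Y\ge\int_0^{\pi/2}2\cos s\cos2s\,ds=\frac23$.

\emph{Skipped schedule, $n\ge2$.} Take norms in $L^2(0,\frac\pi2)$. From \eqref{eq:chi} and $L<2$ we get $\|\chi'\|^2\le4(\frac\pi8+\frac\pi4)=\frac{3\pi}2$. By \eqref{eq:parts} it is enough to show
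\begin{equation}\label{eq:goal}
G(0)>\sqrt{3\pi/2}\,\|G\| .
\end{equation}
If $n$ is even, then $w=1+2\sum_{j=1}^{n/2}\cos2js$. Hence $G(0)=\frac\pi2$, and $G=\sum_{j>n/2}j^{-1}\sin2js$ in $L^2$. Thus $\|G\|^2\le\frac\pi4(\frac{\pi^2}6-1)<\frac\pi6$, which gives \eqref{eq:goal}.

If $n$ is odd, let all sums run over odd positive $j$. Then $w=2\sum_{j\le n}\cos js$, and
\[
G(0)=2\big(1-\tfrac13+\dots\pm\tfrac1n\big)\ge\tfrac43 .
\]
Put $b=G(0)-\frac\pi2$ and $S=\sum_{j>n}j^{-2}$. Then $G=b+2\sum_{j>n}j^{-1}\sin js$, so
\[
\|G\|^2=\pi S+4bS+\tfrac\pi2b^2 .
\]
For $n=3$ we have $S=\frac{\pi^2}8-\frac{10}9$ and $b=\frac43-\frac\pi2$, which give $\|G\|^2<0.358$. Both $S$ and $|b|=2\int_0^1x^{n+1}(1+x^2)^{-1}dx$ decrease with $n$. For $n\ge5$ they satisfy $S<0.083$ and $|b|<0.163$, and again $\|G\|^2<0.358$. Since $\frac{3\pi}2\cdot0.358<1.7<\frac{16}9$, \eqref{eq:goal} follows.
\end{proof}

\begin{lemma}\label{lem:frame}
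Let $M<L_*$ and $n<\sigma_1<n+\min(1,L_*-M)$. There is $C_0$ such that, for every $M$-frame and every $f\in PW_{\sigma_1}$,
\begin{equation}\label{eq:frame}
\|f\|\le C_0\big(\|f|_\Lambda\|+\|Af\|\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $\beta=\sigma_1-n$. We first remove the part of $f$ that the gyro sees. Let $w_j(t)=w(t)/\sin(t-\tau_j)$. This function lies in $B_{n-1}$, has constant nonzero modulus on $\tau_j+\pi\Z$, and vanishes on the rest of $\Lambda$. Let $f_j\in PW_1$ interpolate $f/w_j$ on $\tau_j+\pi\Z$. As in \cite{yen}, the function $f_0=\sum_{j=1}^nw_jf_j\in PW_n$ agrees with $f$ on $\Lambda$, and $\|f_0\|\le C\|f|_\Lambda\|$. For $n=0$ take $f_0=0$.

The zeros of $w$ are simple, so $g=(f-f_0)/w$ is entire. Outside small discs of fixed radius about $\Lambda$ we have $|w(x+iy)|\ge ce^{n|y|}$. Therefore $|g(x+iy)|$ is bounded by a multiple of $e^{\beta|y|}$ there, and by the maximum principle everywhere. Moreover, $g$ is square-integrable on the line $y=1$. By Lemma~\ref{lem:facts}, $g\in PW_\beta$.

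For $|s|\le\frac\pi2$, consider the sequence
\[
X(s)=\big(U(k\pi+s)\,g(k\pi+s)\big)_{k\in\Z}.
\]
Since $\beta<1$, Lemma~\ref{lem:facts}(ii) shows that its $\ell^2$ norm is $r=\|g\|/\sqrt\pi$ for \emph{every} $s$. The same identity applies to $g(\cdot+s)-g(\cdot+s')$, whose $L^2$ norm is at most $\beta|s-s'|\,\|g\|$. Together with the Lipschitz bound on $U$, this gives
\[
\|X(s)-X(s')\|\le(\beta+M)\,r\,|s-s'| .
\]
Up to sign, the $k$th entry of $\int wX\,ds$ is $A_k(wg)$. As $\beta+M<L_*$, Lemma~\ref{lem:sphere} yields
\[
\kappa r\le\|A(wg)\|\le\|Af\|+\sqrt\pi\,\|f_0\| .
\]
Finally, $\|f\|\le\|f_0\|+\|w\|_\infty\|g\|$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $M<L_*$ and $\sigma<n+\min(1,L_*-M)$. Take an $M$-frame, $\delta\in B_\sigma$ and $J=[t-D,t+D]$. If $|\delta|\le\eps$ on $\Lambda\cap J$ and $|A_k\delta|\le\eps$ whenever $I_k\subset J$, then
\begin{equation}\label{eq:local}
|\delta(t)|\le C\big(\eps+e^{-cD}\|\delta\|_\infty\big).
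\end{equation}
For a uniform schedule with any $n\ge1$ and $\sigma<n$, \eqref{eq:local} holds under the hypothesis on $\Lambda\cap J$ alone.
\end{lemma}
\begin{proof}
We may assume $D\ge2\pi$. Fix $\sigma_1>\sigma$ as in Lemma~\ref{lem:frame}. Then fix $\eta>0$ with
\[
\sigma+2\eta\le\sigma_1,\qquad C_0\sqrt\pi\,(e^{\pi\eta}-1)\le\tfrac12 .
\]
Let $\psi_1$ be the convolution of $e^{-\eta|s|}$ with $s^{-2}\sin^2(\eta s/2)$, normalized by $\psi_1(0)=1$. It lies in $PW_\eta$ and satisfies $0<\psi_1(s)\le C/(1+s^2)$ and $|\psi_1'|\le\eta\psi_1$. Let
\[
\psi_2(s)=\Big(\frac{\sin(s/D)}{s/D}\Big)^{\lfloor\eta D\rfloor}\in B_\eta .
\]
Then $|\psi_2|\le1$, and $|\psi_2(s)|\le(2\sin\frac12)^{\lfloor\eta D\rfloor}\le Ce^{-cD}$ for $|s|\ge D/2$. On $[-D,D]$ we have $\psi_2>0$ and $|\psi_2'|\le\eta\psi_2$, because $|\cot x-1/x|\le1$ for $|x|\le1$.

Set $\psi(s)=(\psi_1\psi_2)(s-t)$, $f=\psi\delta\in PW_{\sigma_1}$ and $\rho=\eps+e^{-cD}\|\delta\|_\infty$. The bounds above give $\|f|_\Lambda\|\le C\rho$. If $I_k\not\subset J$, then $|s-t|\ge D/2$ on $I_k$, so these periods contribute at most $C\rho$ to $\|Af\|$. If $I_k\subset J$, then
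\[
A_kf=\psi(k\pi)A_k\delta+\int_{I_k}\Big(1-\frac{\psi(k\pi)}{\psi(s)}\Big)U(s)f(s)\,ds,
\]
and the bracket has modulus at most $e^{\pi\eta}-1$. Hence
\[
\|Af\|\le C\rho+\sqrt\pi\,(e^{\pi\eta}-1)\|f\| .
\]
Inserting this in \eqref{eq:frame} and absorbing the last term gives $\|f\|\le C\rho$. Since $\delta(t)=f(t)$, Lemma~\ref{lem:facts}(ii) gives \eqref{eq:local}.

For the last assertion, take $2\eta=n-\sigma$ and use $\|f\|^2=\frac\pi n\|f|_\Lambda\|^2$ in place of \eqref{eq:frame}.
\end{proof}

\subsection{The critical bandwidth}

\begin{theorem}\label{thm:main}
Define $\sigma_*$ in the following three cases.
\begin{itemize}
\item[(a)] Skipped schedule, $n\ge0$ and $MT<\pi$:
\[\sigma_*T=(n+1)\pi.\]
\item[(b)] Uniform schedule, even $n\ge2$ and any $M>0$:
\[\sigma_*T=n\pi.\]
\item[(c)] Uniform schedule, odd $n\ge3$ and any $M>0$:
\[\sigma_*T=n\pi+\max(\pi-MT,0).\]
\end{itemize}
Then $\cC$ is stably recoverable if and only if $\sigma<\sigma_*$. If $\sigma>\sigma_*$, then $\cC$ contains aliases.

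Moreover, for every $T$-periodic schedule with $n$ readings per period, $\cC$ contains aliases when $\sigma T\ge(n+1)\pi$. For $n=0$ it also contains aliases whenever $MT\ge\pi$. In each case the aliases can be chosen so that $|V_1-V_2|$ is $T$-periodic.
\end{theorem}

\begin{proof}
\emph{Step 1: stability for $\sigma<\sigma_*$.} Let $V_1,V_2\in\cC$, so that $\|\delta\|_\infty\le2M$. In case (b), and in case (c) with $M\ge1$, we have $\sigma<n$. The last assertion of Lemma~\ref{lem:local} then gives \eqref{eq:stable}. In the remaining cases $M<1$ and $\sigma_*=n+\min(1,L_*-M)$. Then \eqref{eq:stable} follows from \eqref{eq:lift} and Lemma~\ref{lem:local}, applied with the frame \eqref{eq:U}.

\emph{Step 2: aliases about a fixed axis.} Suppose that a nonzero scalar $p\in B_\sigma$ vanishes on $\Lambda$, satisfies $p(t+\pi)=\pm p(t)$, and has zero integral over $I_0$. Then $0$ and $\lambda p\qk$ are aliases in $\cC$ for small $\lambda>0$. For an arbitrary schedule and $\sigma\ge n+1$, take
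\[
p(t)=\cos(t+\phi)\prod_{j=1}^n\sin(t-\tau_j).
\]
Its integral over $I_0$ changes sign when $\phi$ increases by $\pi$, so it vanishes for some $\phi$. In case (b) with $\sigma\ge n$, take $p(t)=\sin n(t+\frac\pi2)$. For $n=0$ and $M\ge1$, the constants $\qk$ and $-\qk$ are aliases, since both give the same half turn per period. Aliases violate \eqref{eq:stable} as $D\to\infty$. It remains to treat case (c) with $\sigma\ge n$ and $\sigma+M\ge n+1$.

\emph{Step 3: a spin with a wobble that the gyro misses.} Fix $\nu\in[0,\sigma-n]$ and consider
\begin{equation}\label{eq:pair}
V_\pm(t)=m\qk\pm\lambda\,w(t)\,e^{\nu t\qk}\qi .
\end{equation}
Both lie in $\cC$ if $m^2+\lambda^2\le M^2$, and both equal $m\qk$ on $\Lambda$. Their difference has modulus $2|\lambda w|$. Put $P=P_0(V_+)$. Three symmetries reduce the equality of all increments to one scalar equation.

First, $V_-=\qk V_+\qk^{-1}$, so $P_0(V_-)=\qk P\qk^{-1}$.

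Second, $V_\pm(t+\pi)=\zeta V_\pm(t)\zeta^{-1}$ with $\zeta=e^{(\nu+n)\pi\qk/2}$. Hence $P_k(V_\pm)=\zeta^kP_0(V_\pm)\zeta^{-k}$.

Third, the map $x^\dagger=\qj\bar x\qj^{-1}$ reverses products, fixes $1,\qi,\qk$ and negates $\qj$. Since $w$ is even, $V_+(-t)=V_+(t)^\dagger$. The increment $Z(t)$ of $V_+$ over $[-t,t]$ solves
\[
\dot Z=\tfrac12\big(V_+(-t)Z+ZV_+(t)\big),\qquad Z(0)=1 ,
\]
and so does $Z^\dagger$. Thus $P=P^\dagger$, and $P$ has no $\qj$ component.

The $\qi$ component of $P$ is analytic in $(m,\lambda)$, and it is odd in $\lambda$ by the first symmetry. Write it as $\lambda H(m,\lambda)$, where $H$ is analytic and even in $\lambda$. The three symmetries give
\begin{equation}\label{eq:gap}
|P_k(V_+)-P_k(V_-)|=2|\lambda H(m,\lambda)|\quad\text{for all }k .
\end{equation}
Using $\qi e^{x\qk}=e^{-x\qk}\qi$, the derivative of $P$ in $\lambda$ at $\lambda=0$ is
\begin{align*}
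&\frac12\int_{-\pi/2}^{\pi/2}e^{\frac m2(s+\frac\pi2)\qk}\,w(s)e^{\nu s\qk}\qi\,e^{\frac m2(\frac\pi2-s)\qk}\,ds\\
&\qquad=\frac12\int_{-\pi/2}^{\pi/2}w(s)e^{(m+\nu)s\qk}\,ds\;\qi .
\end{align*}
Therefore $H(m,0)$ is the integral in \eqref{eq:mult} with $L=m+\nu$. As $n\ge3$, it vanishes and changes sign at $m=1-\nu$.

\emph{Step 4: case (c) with $\sigma+M>n+1$.} Choose $\nu\in[0,\sigma-n]$ with $0\le1-\nu<M$. Pick $m_1<1-\nu<m_2$ in $(-M,M)$ at which $H(\cdot,0)$ has opposite signs. For small $\lambda>0$ these signs persist, and $m^2+\lambda^2\le M^2$ on $[m_1,m_2]$. The intermediate value theorem gives $m$ with $H(m,\lambda)=0$. By \eqref{eq:gap}, $V_+$ and $V_-$ are aliases. This covers every $\sigma>\sigma_*$.

\emph{Step 5: case (c) with $\sigma+M=n+1$.} Take $\nu=\sigma-n=1-M$ and $m=\sqrt{M^2-\lambda^2}$. Since $H(M,0)=0$ and $H$ is even in $\lambda$, we have $H(m,\lambda)=O(\lambda^2)$. Thus $\Delta_\R(V_+,V_-)=O(\lambda^3)$, whereas $|V_+(0)-V_-(0)|=2\lambda$. Letting $D\to\infty$ and then $\lambda\downarrow0$ shows that \eqref{eq:stable} fails.
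\end{proof}

\subsection{Moving-horizon attitude state estimation}

At time $t$, use the data in $J=[t-2D,t]$, where $D\ge T$. Let $\hat V$ be any minimizer over $\cC$ of
\begin{align}\label{eq:est}
\mathcal E(V)=\max\Big\{&\max_{\tau\in\Lambda\cap J}|V(\tau)-\Omega^m(\tau)|,\nonumber\\
&\max_{I_k\subset J}d(F_k(V),F_k^m)\Big\}.
\end{align}
A minimizer exists by compactness. For $t_k\in J$, propagate the solution of Wahba's problem over $[t_k,t_{k+1})$ by
\begin{equation}\label{eq:prop}
\dot{\hat R}=\hat R\hat V^\times,\qquad\hat R(t_k)=R_k^m .
\end{equation}
The estimator uses $\sigma$ and $M$. It needs neither a noise level nor an initial estimate. The next theorem also allows the true motion to be only approximately band-limited.

\begin{theorem}\label{thm:est}
Consider any of the cases (a)--(c), with $\sigma<\sigma_*$. There are $C,c>0$ and $\alpha\in(0,1]$ with the following property. Let $0\le\eps\le1$, and let $\Omega$ be continuous with $\|\Omega-V^\circ\|_\infty\le\eps$ for some $V^\circ\in\cC$. Suppose that $|\Omega^m-\Omega|\le\eps$ on $\Lambda$ and that $d(R_k^m,R(t_k))\le\eps$ for all $k$. Then the error $E=|\hat V-\Omega|+d(\hat R,R)$ satisfies
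\begin{align}
E(t-D)&\le C\big(\eps+e^{-cD}\big),\label{eq:lag}\\
E(t)&\le C\big(\eps+e^{-cD}\big)^\alpha.\label{eq:causal}
\end{align}
In particular, for $\eps=0$ and $D=t/2$, the estimate of the current state converges exponentially, uniformly over $\Omega\in\cC$ and over all initial attitudes. If instead $\sigma>\sigma_*$, no estimator of the angular velocity converges for all $\Omega\in\cC$, even without noise.
\end{theorem}
\begin{proof}
We have $\mathcal E(\hat V)\le\mathcal E(V^\circ)\le(2+\pi)\eps$, so $\Delta_J(\hat V,V^\circ)\le11\eps$. By \eqref{eq:stable}, the difference $\delta=\hat V-V^\circ$ satisfies
\begin{equation}\label{eq:inside}
|\delta(s)|\le C\big(\eps+e^{-c\,\mathrm{dist}(s,\partial J)}\big),\qquad s\in J .
\end{equation}
For $s\in[t-D,t]$, integration from the latest direction measurement gives
\begin{equation}\label{eq:att}
E(s)\le C\big(\eps+\textstyle\sup_{[s-\pi,s]}|\delta|\big).
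\end{equation}
Taking $s=t-D$ proves \eqref{eq:lag}.

Put $\rho=\eps+e^{-cD}$. Since $E$ is bounded, it suffices to prove \eqref{eq:causal} for small $\rho$. Let $\ell=c^{-1}\log(1/\rho)\le D$. For $s\in[-\ell,0]$ we have $\eps\le e^{cs}$, so \eqref{eq:inside} gives $|\delta(t+s)|\le2Ce^{cs}$. We may assume $C\ge M$. Lemma~\ref{lem:extra}, applied to $\delta(t+\cdot)/(2C)$, shows that
\[
|\delta|\le2C\rho^{2\theta/(\pi c)}\quad\text{on }[t-\theta\ell,t].
\]
For small $\rho$ we have $\theta\ell\ge\pi$. Then \eqref{eq:att} gives \eqref{eq:causal} with $\alpha=\min(1,2\theta/(\pi c))$.

For $\sigma>\sigma_*$, the aliases of Theorem~\ref{thm:main} produce the same data, and the modulus of their difference is periodic and not identically zero. No estimate can converge to both.
\end{proof}

Problem \eqref{eq:est} is not convex in general. For the delayed estimate, however, the nonconvex search can be confined to a table of fixed size.

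\begin{proposition}\label{prop:comp}
Under the hypotheses of Theorem~\ref{thm:est}, let $\eps>0$ be known and sufficiently small. An estimate with $E(t)\le C\eps$ can be obtained from the data within distance $O(\log\frac1\eps)$ of $t$. It requires one search per period in a finite table independent of $\eps$, followed by $O(\log\log\frac1\eps)$ convex minimizations over $\cC$.
\end{proposition}
\begin{proof}
By \eqref{eq:prop} and \eqref{eq:att}, it suffices to find $V^\circ$ within $C\eps$ on $[t-\pi,t]$. If $\sigma_*=n$, minimize the gyro term of \eqref{eq:est} alone, which is convex, and use Lemma~\ref{lem:local}. Otherwise $M<1$, and the real part of $P_k(V^\circ)$ is at least $\cos(\pi M/2)>0$. For small $\eps$, the quaternion $P_k^m$ of $F_k^m$ with positive real part is then within $C\eps$ of $P_k(V^\circ)$.

Suppose that $V^j\in\cC$ is within $d_j$ of $V^\circ$ on an interval $J_j$, and let $q$ be its quaternion curve. Define $A_k$ using the $M$-frame $Ux=qx\bar q$, and set
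\[
\tilde P_k(V)=P_k(V^j)+\tfrac12\bar q(t_k)\,A_k(V-V^j)\,q(t_{k+1}).
\]
Let $I_k\subset J_j$. The curves of $V^\circ$ and $V^j$, started at the same point at $t_k$, stay within $\pi d_j/2$ of each other on $I_k$. So \eqref{eq:exact} gives $|\tilde P_k(V^\circ)-P_k(V^\circ)|\le\pi^2d_j^2/4$.

Let $V^{j+1}$ minimize \eqref{eq:est} on $J_j$, with the increment residuals replaced by $|\tilde P_k(V)-P_k^m|$. This problem is convex, and $V^\circ$ has cost at most $C(\eps+d_j^2)$. Let $J_{j+1}$ be $J_j$ shortened by $D_j$ at each end. Lemma~\ref{lem:local}, applied to $V^{j+1}-V^\circ$, gives
\[
d_{j+1}\le C_1\big(\eps+d_j^2+e^{-cD_j}\big)
\]
with a fixed $C_1\ge1$. Put $r_j=2^{-2^j}/(3C_1)$ and choose $D_j$ so that $e^{-cD_j}=r_j^2$. If $d_0\le r_0$ and $8C_1^2\eps\le1$, induction gives $d_j\le r_j+2C_1\eps$. We reach $r_j\le\eps$ after $O(\log\log\frac1\eps)$ steps, and the lengths $D_j$ used add up to $O(\log\frac1\eps)$.

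It remains to find $V^0$. By compactness, $\cC$ has a finite subset that is $\xi$-dense in the supremum norm on $[-D',D']$. For each $I_k$ meeting $J_0$, translate this table by $k\pi$. Select the entry $W_k$ with the least cost \eqref{eq:est} on $[k\pi-D',k\pi+D']$. By \eqref{eq:stable},
\[
|W_k-V^\circ|\le C(\xi+\eps+e^{-cD'})\quad\text{on }I_k .
\]
Fix $\xi$ and $D'$ so that this is at most $r_0/2$ for all small $\eps$. A minimizer $V^0\in\cC$ of the convex function $\max_k\sup_{I_k}|V-W_k|$ then has $d_0\le r_0$.
\end{proof}

\subsection{Finite-energy motions and unitary evolutions}

For maneuvers that start asymptotically from rest, uniqueness needs no speed limit. The following is a non-commutative counterpart of the theorem of \cite{romanov}, from which we take the idea of starting in the quiet past.

\begin{corollary}
Consider the skipped schedule with $n\ge0$, or the uniform schedule with odd $n$, and let $\sigma T<(n+1)\pi$. If $V_1,V_2\in B_\sigma$ tend to zero as $t\to-\infty$ and $\Delta_\R(V_1,V_2)=0$, then $V_1=V_2$. This applies to all $V_1,V_2\in PW_\sigma$, however large.
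\end{corollary}
\begin{proof}
Choose $M<1$ so small that $\sigma<\sigma_*$, and choose $t_*$ so that $|V_1|,|V_2|\le M$ on $(-\infty,t_*]$. Holding \eqref{eq:U} constant after $t_*$ gives an $M$-frame. By \eqref{eq:lift}, $A_k\delta=0$ for all periods before $t_*$. Lemma~\ref{lem:local} gives $|\delta(t_*+s)|\le C\|\delta\|_\infty e^{cs}$ for $s\le0$. Now normalize $\delta$ and let $\ell\to\infty$ in Lemma~\ref{lem:extra}.
\end{proof}

Lemma~\ref{lem:local} uses no special property of $SO(3)$, so it also yields a sampling theorem for unitary groups.

\begin{corollary}
Let $\dot Y=-iK(t)Y$ with $Y(t_0)=I$, where $K$ is a Hermitian $N\times N$ matrix, $N\ge2$, with bandwidth $\sigma$ and operator norm at most $K_0>0$. The samples $Y(t_k)$ determine $K$ within this class if
\[
\sigma T<\pi\quad\text{and}\quad(\sigma+2K_0)T<2\pi .
\]
Uniqueness fails if $\sigma T\ge\pi$ or $(\sigma+2K_0)T>2\pi$.
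\end{corollary}
\begin{proof}
For two such evolutions, $\frac{d}{dt}(Y_1^*Y_2)=U(K_1-K_2)$ with $UX=iY_1^*XY_2$. In the Frobenius norm, $U$ is a $2K_0$-frame. Equal samples give $A_k(K_1-K_2)=0$ for all $k$. Lemma~\ref{lem:local} with $n=0$ and $D\to\infty$ gives $K_1=K_2$.

For the converse, work in an $SU(2)$ block with $Y=\bar q$, where the norm of $K$ is $|V|/2$. If $\sigma\ge1$, the function $p$ of Step~2 gives two evolutions with equal samples. If $\sigma<1$ and $2-\sigma<2K_0$, use \eqref{eq:pair} with $n=0$, $w=1$ and $\nu=\sigma$. Step~3 gives $H(m,0)=\sin(L\pi/2)/L$ with $L=m+\sigma$. This changes sign at $m=2-\sigma$, and the argument of Step~4 applies.
\end{proof}

\section{Numerical Examples}\label{sec:4}

The values below are evaluations of Theorem~\ref{thm:main}; no simulation is involved. We take the direction period $T=0.1$~s of the example in \cite{bhatt}, and $M=1$~rad/s.

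\begin{center}
\begin{tabular}{lcc}
\hline
Schedule & Readings per second & $\sigma_*/2\pi$ (Hz)\\
\hline
no gyro & 0 & 5\\
uniform & 80 & 40\\
uniform & 90 & 49.84\\
uniform & 100 & 50\\
skipped & 90 & 50\\
skipped & 100 & 55\\
\hline
\end{tabular}
\end{center}

Raising a uniform gyro rate from 80 to 90~Hz adds almost 10~Hz of bandwidth, while raising it from 90 to 100~Hz adds only 0.16~Hz. The gain at 90~Hz depends on the speed bound: the threshold falls linearly to 45~Hz as $M$ rises to $10\pi$~rad/s. The entries for the skipped schedule hold for every $M<10\pi$~rad/s. The skipped schedule with $n=9$ is the 100~Hz schedule of \cite{bhatt} with the middle reading of each period deleted. At these speeds, that reading contributes nothing to the critical bandwidth.

\section{Conclusion}\label{sec:5}

For band-limited angular velocities of bounded magnitude, the critical bandwidth of synchronized uniform gyro sampling has been found for every rate ratio $n\ge2$ and every speed bound. For speeds below half a turn per period, a skipped schedule attains the largest critical bandwidth possible among $T$-periodic schedules with the same number of readings, including the case of no gyro. Below these thresholds the continuous-time motion can be estimated with exponential convergence and robustness to bounded errors. Above them, distinct motions are indistinguishable.

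Several questions remain. The constants and the exponent $\alpha$ have not been optimized, and they may deteriorate near the threshold. On the line $(\sigma+M)T=(n+1)\pi$ in case (c) with $MT\le\pi$, stability fails, but uniqueness is not decided here. The half-turn condition in case (a) is shown to be necessary only for $n=0$. Directions that arrive one at a time, and the estimation of a gyro bias, are not covered.

\end{document}
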